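\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\bec}{\mathbf{e}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Worst-case accuracy of the Pad\'e approximation for a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/D^{(a,b)}_n/1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a queue with deterministic service is solved by the roots method, the service transform is replaced by a Pad\'e$(k,\ell)$ approximant. This paper asks whether the degrees can be chosen without knowing the arrival process. The model has a batch Markovian arrival process (BMAP), the general bulk service $(a,b)$ rule and batch-size-dependent service times. For bounded arrival groups, the characteristic equation keeps the correct number of roots in every stable model if and only if $k\le\ell\le k+2$. For each stable model with a unique stationary distribution, the approximate queue and server content distribution converges faster than geometrically in $k+\ell$. We then take the worst case over all such BMAPs whose transition rates obey a given bound. If $a=b$, or if $a=1$ and no batch is served faster per customer than a full one, the convergence is uniform in the number of phases, the group sizes, the correlation and the load, and we find the worst-case error up to a factor $O(k+\ell)$. If $1<a<b$, no choice of degrees with $\ell\ge1$ is safe: the worst-case error is at least the largest possible distance between two probability distributions.
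\end{abstract}

\section{Introduction}
Service times are deterministic when packets have a fixed length or a machine runs a fixed cycle, while the traffic offered to such systems is often bursty and correlated. The batch Markovian arrival process (BMAP) of Lucantoni \cite{Luc} is a standard model of such traffic. The resulting queues are often solved through the roots of a characteristic equation. That method works with rational transforms, so the transform of a deterministic time is first replaced by a Pad\'e approximant. In general the approximant is not the transform of a probability distribution, and the equations actually solved do not describe any queue.

Akar and Ar{\i}kan \cite{AA} proposed Pad\'e approximants for the MAP$/D/1/K$ queue and showed their accuracy numerically. Tijms and Staats \cite{TS} approximated the $M/D/1$ queue by a two-phase service with negative probabilities. Pradhan and Gupta \cite{PG} obtained the joint queue and server content distribution of the BMAP$/G^{(a,b)}_n/1$ queue. For deterministic service they use Pad\'e$(k,\ell)$, and advise taking $k$ smaller than $\ell$ but not much smaller. The root count on which such analyses rest, see Gail et al. \cite{GHT}, is proved for genuine Markov chains.

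Two kinds of error estimate are available. Rational approximations of semigroups are well understood, see Brenner and Thom\'ee \cite{BT} and Gomilko and Tomilov \cite{GT}. In the present setting these results concern the arrivals during a given time, and say nothing about the stationary queue. Stationary distributions are covered by the perturbation theory of Markov chains, see Abbas et al. \cite{ABH}, Rudolf and Schweizer \cite{RS} and, for truncations of block-structured chains, Masuyama \cite{Mas}. The constants there come from drift or ergodicity conditions on the particular chain, which deteriorate in heavy traffic or when the phases mix slowly.

This leaves a practical question which, as far as we know, has not been raised. \emph{Can the degrees $(k,\ell)$ be fixed from the service mechanism and a bound on the transition rates, with no other knowledge of the BMAP?} The answer depends on the threshold $a$. Let $\nu$ bound the rates, let $T_r$ be the service time of a batch of size $r$, and put
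\begin{equation}\label{eps}
\tau=\nu\max_rT_r,\qquad N=k+\ell+1,\qquad \eps=\eps_{k,\ell}=\frac{k!\,\ell!}{(N-1)!\,N!}\,(2\tau)^N .
\end{equation}
We take $\ell\ge1$ throughout. Errors are measured in the $\ell^1$ norm, for stable models with a unique stationary distribution. The contributions are as follows.
\begin{itemize}
\item[(i)] For bounded arrival groups, the root count is correct in all stable models exactly when $k\le\ell\le k+2$ (Theorem \ref{roots}).
\item[(ii)] For a fixed model and large $N$, the rationalized equations have exactly one solution, and its error is $O(N\eps)$ (Theorem \ref{fixed}).
\item[(iii)] Let $a=b$, or let $a=1$ and $T_r/r\ge T_b/b$ for all $r$. For large $N$, the worst error over all BMAPs with rates at most $\nu$ lies between $e^{-4\tau}\eps$ and $CN\eps$, where $C$ depends only on $b$ and the numbers $\nu T_r$ (Theorems \ref{uniform} and \ref{lower}).
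\item[(iv)] If $1<a<b$, the worst error is at least $2$ for all service times and all degrees (Theorem \ref{failure}).
\end{itemize}
Result (i) combines a classical root-counting argument with the $A$-stability theorem of Ehle \cite{Ehle} and Wanner et al. \cite{WHN}. The main results are (iii) and (iv). In (iii) we bound differences of a solution of Poisson's equation by a synchronous coupling, an idea from Stein's method, see Barbour \cite{Bar} and Braverman \cite{Bra}. The new ingredient is a weighted norm, built from busy periods, in which every estimate is independent of the arrival process.

Section \ref{model} describes the model and Section \ref{gov} gives its equations. Section \ref{secroots} counts the roots. Upper bounds on the error are proved in Section \ref{secconv} and lower bounds in Section \ref{secworst}. Numerical examples and a conclusion follow.

\section{Model description and preliminaries}\label{model}
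\begin{itemize}
\item \textbf{Arrival process:} Customers arrive according to an $m$-phase BMAP with matrices $D_n$, $n\ge0$, and $D(z)=\sum_nD_nz^n$. The generator $D(1)$ is irreducible and the arrival rate $\la$ is positive and finite. We write $X(t)$ for the number of arrivals in $(0,t]$, $J(t)$ for the phase, and $\E_i$ for expectation given $J(0)=i$. We assume $-(D_0)_{ii}\le\nu$ for all $i$, and \emph{choose the time unit so that $\nu=1$}. The BMAP is then driven by a Poisson process of rate one, whose points $\sigma_1<\sigma_2<\cdots$ we call \emph{ticks}. At each tick the number of arrivals and the new phase are drawn according to $K(z)=I+D(z)$, independently of the tick times.

\item \textbf{Service discipline:} A free server who finds $n<a$ customers stays idle. Otherwise it takes $\min(n,b)$ of them into service, where $1\le a\le b$. A batch of size $b$ is \emph{full}, and a smaller one is \emph{partial}.

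\item \textbf{Service process:} A batch of size $r$ takes the deterministic time $T_r>0$. Thus $\tau=\max_rT_r$. We put $d=T_b/b$.

\item \textbf{Stability:} The model is stable if $\rho=\la d<1$. Given $a,b,T_a,\dots,T_b$, let $\mathcal B$ be the class of all BMAPs as above, with any number of phases, for which the queue is stable and has a unique stationary distribution.

\item \textbf{Pad\'e approximant:} For $k\ge0$ and $\ell\ge1$, let $R=P/Q$ be the Pad\'e approximant of $e^\zeta$ with $\deg P=k$ and $\deg Q=\ell$. The polynomials are coprime, $R(0)=R'(0)=1$, and (see \cite{BG})
\begin{align}
Q(\zeta)&=\sum_{j=0}^{\ell}\frac{\ell(\ell-1)\cdots(\ell-j+1)}{(k+\ell)(k+\ell-1)\cdots(k+\ell-j+1)}\,\frac{(-\zeta)^j}{j!},\label{Q}\\
Q(\zeta)e^\zeta-P(\zeta)&=\frac{(-1)^\ell\zeta^N}{(N-1)!}\int_0^1e^{\zeta t}t^\ell(1-t)^k\,dt.\label{rem}
\end{align}
We also use the $A$-stability theorem \cite{Ehle,WHN}: \emph{$R$ is analytic with $|R|\le1$ on $\{\Re\zeta\le0\}$ if and only if $k\le\ell\le k+2$.} We call $(k,\ell)$ \emph{regular} if $Q$ has no zero in the disk $|\zeta+\tau|\le\tau$. Pairs with $k\le\ell\le k+2$ are regular, and by Lemma \ref{smooth} so are all pairs with $N$ large.
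\end{itemize}

\section{Governing equations of the system}\label{gov}
A \emph{decision epoch} is the end of a service, or a tick which finds the server idle. The state at such an epoch is $y=(n,i)$, where $n$ is the queue length before a new batch is removed and $i$ is the phase.

Measures are row vectors, kernels act on them from the right, and $\bec$ is a column of ones. We allow $n\in\mathbb Z$ in intermediate expressions. Let $K$ be the stochastic kernel of one tick, and let $S$ be the shift $(n,i)\mapsto(n-1,i)$, which commutes with $K$. Let $\Pi_0$, $\Pi_r$ ($a\le r<b$) and $\Pi_b$ denote restriction to $0\le n<a$, to $n=r$ and to $n\ge b$, respectively. The states with $0\le n<b$ form the \emph{boundary}, and $\Pi_\partial$ is restriction to them. The states at decision epochs form a Markov chain on $\{n\ge0\}$ with kernel
\[
\Phi=\Pi_0K+\sum_{r=a}^b\Pi_rS^rA_r,\qquad A_r=e^{T_r(K-I)} .
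\]
Let $\mathbf t(y)$ be the mean time to the next decision epoch. It equals $1$ if $n<a$ and $T_{\min(n,b)}$ otherwise. The governing equations are
\begin{equation}\label{bal}
x\Phi=x,\qquad x\mathbf t=1 .
\end{equation}
The joint distributions of queue length, server content and phase at arbitrary and departure epochs are
\begin{equation}\label{laws}
p(\cdot,0)=x\Pi_0,\qquad \pi(\cdot,r)=x\Pi_rS^r\,\frac{A_r-I}{K-I},\qquad \pi^+(\cdot,r)=\frac{x\Pi_rS^rA_r}{\sum_{j=a}^bx\Pi_j\bec},
\end{equation}
where the quotient by $K-I$ is understood as a power series in $K$. Eliminating the idle states from \eqref{bal} gives the functional equation for the bivariate generating function in \cite[Section 4.1]{PG}, and \eqref{laws} solves the recursions of \cite[Theorem 1]{PG}. Since $\sum_{r=a}^br\,x\Pi_r\bec=\la$, we have
\begin{equation}\label{flow}
\la/b\le\sum_{r=a}^bx\Pi_r\bec\le\la .
\end{equation}

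For a regular pair, the Pad\'e method replaces $A_r$ by $\hat A_r=R(T_r(K-I))$. This is a power series in $K$ whose coefficients decay geometrically and sum to one. It gives a signed kernel $\hat\Phi$. A \emph{Pad\'e solution} is a summable vector $\hat x$ with $\hat x\hat\Phi=\hat x$ and $\hat x\mathbf t=1$. It defines $\hat p,\hat\pi,\hat\pi^+$ as in \eqref{laws}, and we put
\[
\err_{k,\ell}=\|\hat p-p\|_1+\|\hat\pi-\pi\|_1+\|\hat\pi^+-\pi^+\|_1 .
\]
We set $\err_{k,\ell}=\infty$ if the pair is not regular, if there is not exactly one Pad\'e solution, or if the denominator of $\hat\pi^+$ vanishes. Thus we study the exact solution of the rationalized equations, whichever algorithm is used to find it.

For a function $w\ge1$, a vector $\mu$ and a kernel $B$, write
\[
\|\mu\|_w=\sum_y|\mu(y)|w(y),\qquad \|B\|_w=\sup_y\|B(y,\cdot)\|_w/w(y).
\]
We call $w$ \emph{admissible with constant $C_0$} if it is nondecreasing in $n$ and
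\begin{equation}\label{adm}
\|K^j\|_w\le C_0(1+j/N)^3,\qquad j\ge0 .
\end{equation}
Then $\|S\|_w\le1$. The weight $w\equiv1$ is admissible. Unless stated otherwise, $C$ and $N_0$ denote constants that depend only on $a,b,T_a,\dots,T_b$ and $C_0$. Let $U=e^{K-I}$ be the kernel of the arrivals during one unit of time.

\begin{lemma}\label{smooth}
For $N\ge N_0$ the pair $(k,\ell)$ is regular, and $\hat A_r-A_r=E_r(U-I)$ with power series $E_r$ in $K$. For every admissible $w$ we have $\|E_r\|_w\le C\eps$, and the series
\[
\Theta=\sum_{j\ge0}(S^bA_b)^jS^bE_b
\]
converges absolutely with $\|\Theta\|_w\le C\eps$.
\end{lemma}

\begin{proof}
The first fraction in \eqref{Q} lies in $[0,1]$, and for fixed $j$ it differs from $(\ell/(k+\ell))^j$ by $O(1/N)$. Hence $Q(\zeta)-e^{-\zeta\ell/(k+\ell)}\to0$ locally uniformly as $N\to\infty$. For large $N$ this gives $|Q|\ge e^{-3\tau}/2$ on $|\zeta|\le3\tau$, which proves regularity. By \eqref{rem},
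\[
\frac{R(T_r(s-1))-e^{T_r(s-1)}}{e^{s-1}-1}=\eps\,2^{-N}(s-1)^{N-1}g_r(s),
\]
where $g_r$ is analytic and bounded by $C$ on $|s|\le2$. Let $E_r$ be this function evaluated at $K$. Cauchy's estimates and \eqref{adm} give $\|g_r(K)\|_w\le C$. Also $\|(K-I)^j\|_w\le8C_02^j$ for $j\le N$. So $\|E_r\|_w\le C\eps$, and for $N\ge10$ the kernel $E_b$ is $(K-I)^9$ times a kernel of norm at most $C\eps$.

Let $p_j(t)=e^{-t}t^j/j!$. Then $(K-I)^9e^{t(K-I)}=\sum_jp_j^{(9)}(t)K^j$. Differentiating the identity $\sum_jp_j(t+u)p_j(t+v)/p_j(t)=e^{uv/t}$ gives $\sum_jp_j^{(9)}(t)^2/p_j(t)=9!\,t^{-9}$. By the Cauchy--Schwarz inequality,
\[
\|(K-I)^9e^{t(K-I)}\|_w\le C_0\Big(9!\,t^{-9}\sum_j(1+j)^6p_j(t)\Big)^{1/2}\le C(1+t)^3t^{-9/2}.
\]
This is summable over $t=T_b,2T_b,\dots$, which proves the bound on $\Theta$.
\end{proof}

\section{Roots of the characteristic equation}\label{secroots}
In this section the arrival groups are bounded, so that $D(z)$ is a polynomial. The procedure of \cite{PG} determines $mb$ unknown probabilities from the roots in $|z|\le1$ of the characteristic equation. After rationalization that equation becomes
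\[
\chi(z)=\det\big(z^bQ(T_bD(z))-P(T_bD(z))\big)=0 .
\]

\begin{theorem}\label{roots}
If $k\le\ell\le k+2$, then in every stable model with bounded groups $\chi$ has exactly $mb$ zeros in $|z|\le1$, counted with multiplicity. For every other pair there is a stable model with Poisson arrivals in which the number of these zeros is not $mb=b$.
\end{theorem}

\begin{proof}
Let $k\le\ell\le k+2$. We adapt the usual homotopy argument for stochastic matrices, cf.\ \cite{GHT}. For $|z|\le1$, each eigenvalue $\alpha$ of $D(z)$ satisfies $|\alpha+1|\le1$. So either $\alpha=0$, or $\Re\alpha<0$ and $|R(T_b\alpha)|<1$ by the maximum principle. In particular $Q(T_bD(z))$ is invertible, and $\chi$ has the same zeros in the closed disk as $f(z,1)$, where
\[
f(z,t)=\det\big(z^bI-tR(T_bD(z))\big)=\prod_\alpha\big(z^b-tR(T_b\alpha)\big).
\]
For $0\le t<1$ there is no zero on the unit circle. Hence there are $mb$ zeros inside, as for $t=0$. It remains to show that each zero of $f(\cdot,1)$ on the circle is simple and is approached from inside as $t\uparrow1$.

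At $(z,t)=(1,1)$ only one factor vanishes. It belongs to the simple eigenvalue $\alpha(z)=\la(z-1)+O((z-1)^2)$. The nearby zero $z(t)$ is therefore simple, and $z'(1)=1/(b-\la T_b)>0$, as required.

Let $z_0$ be any zero on the circle. Then $z_0^b=1$ and $K(z_0)v=v$ for some $v\ne0$. Start from an entry of $v$ of largest modulus and use irreducibility. This shows that $|v_i|$ is constant, and that $z_0^nv_j=v_i$ whenever a tick can lead from phase $i$ to phase $j$ with $n$ arrivals. Hence $K(z_0z)=\mathrm{diag}(v)K(z)\mathrm{diag}(v)^{-1}$ and $f(z_0z,t)=f(z,t)$. The assertion at $z_0$ follows from the one at $1$.

Now take any other pair. By the $A$-stability theorem, $|P|>|Q|$ at some point of the open left half-plane. Choose $\mu>0$ so that this point lies in $|\zeta+\mu|<\mu$ and no pole of $R$ lies on the bounding circle. Take Poisson arrivals with $\la T_b=\mu$ and $b>\max(\mu,k)$. The model is stable and $\chi$ has degree $b+\ell$. Put $g(z)=R(\mu(z-1))$.

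Suppose that $|g|\le1$ on $|z|=1$. Then $g$ has a pole in the open disk. By Rouch\'e's theorem, $z^bQ(\mu(z-1))-tP(\mu(z-1))$ has at least $b+1$ zeros there for $0\le t<1$. Letting $t\uparrow1$, we find at least $b+1$ zeros of $\chi$ in the closed disk.

Otherwise $|g(z_0)|>1$ at some root of unity $z_0$. Let $b\to\infty$ through multiples of its order, and put $z=z_0e^{u/b}$. Then $z^b-g(z)\to e^u-g(z_0)$ locally uniformly in $u$. The limit has infinitely many zeros with $\Re u>0$. By Hurwitz's theorem, for large $b$ more than $\ell$ zeros of $\chi$ lie outside the closed disk, so fewer than $b$ lie in it.
\end{proof}

Among the pairs with $k<\ell$ recommended in \cite{PG}, the count is thus guaranteed precisely for $\ell=k+1$ and $\ell=k+2$.

\section{Convergence of the queue and server content distribution}\label{secconv}
We first reduce the error estimate to two properties of the true queue. We then verify them for a fixed BMAP, and finally with constants independent of the BMAP.

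\subsection{Reduction to the boundary}
\begin{lemma}\label{pert}
Let the BMAP belong to $\mathcal B$, and let $w$ be admissible with constant $C_0$. Suppose that
\begin{itemize}
\item[\rm(A)] there is a kernel $Y$ on $\{n\ge0\}$ with $Y(I-\Phi)=U-I$ and
\[\|Y(y,\cdot)\|_1+\|Y(y,\cdot)\Pi_\partial\|_w\le C_0w(y);\]
\item[\rm(B)] $\|x\Pi_\partial(I-\Phi)\|_w+\sum_{a\le r<b}\|x\Pi_r\|_w\le C_0N\la$.
\end{itemize}
If $N\ge N_0$, then there is exactly one Pad\'e solution, and $\err_{k,\ell}\le CN\eps$.
\end{lemma}

\begin{proof}
Put $\Gamma=\sum_{r=a}^b\Pi_rS^rE_r$, so that $\hat\Phi-\Phi=\Gamma(U-I)$. We have $\Pi_b(I-\Phi)\Theta=\Pi_b(I-S^bA_b)\Theta=\Pi_bS^bE_b$. Therefore
\begin{equation}\label{split}
\Gamma=(I-\Phi)\Theta+\Lambda,\qquad \Lambda=\sum_{a\le r<b}\Pi_rS^rE_r-\Pi_\partial(I-\Phi)\Theta .
\end{equation}
Here $\Lambda=\Pi_\partial\Lambda$, and $\|\Lambda\|_w\le C\eps$ by Lemma \ref{smooth}. From \eqref{split} we get $x\Gamma=x\Lambda$ and $Y\Gamma=(U-I)\Theta+Y\Pi_\partial\Lambda$. So (A) and (B) give
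\[
\|x\Gamma\|_w\le CN\eps\la,\qquad \|Y\Gamma\|_w\le C\eps .
\]
Since $\eps\le(2\tau)^N/N!$, we may assume that $N\eps$ is as small as we wish. The equation $\xi=x\Gamma+\xi Y\Gamma$ then has a unique solution $\xi_0$ of finite $w$-norm, and $\|\xi_0\|_w\le CN\eps\la$. The vector $x_0=x+\xi_0Y$ satisfies $\|x_0-x\|_1\le CN\eps\la$ and $x_0\Gamma=\xi_0$. Hence
\[
x_0(I-\Phi)=\xi_0(U-I)=x_0(\hat\Phi-\Phi),
\]
that is, $x_0\hat\Phi=x_0$.

Conversely, let $\mu$ be summable with $\mu\hat\Phi=\mu$, and put $\xi=\mu\Gamma$. Then $\mu(I-\Phi)=\xi(U-I)$, and \eqref{split} gives $\xi=\xi(U-I)\Theta+\mu\Pi_\partial\Lambda$. The last term has finite $w$-norm because the boundary is finite. The kernel $(U-I)\Theta$ is a strict contraction for both $\|\cdot\|_1$ and $\|\cdot\|_w$, so $\|\xi\|_w<\infty$. Now $\mu-\xi Y$ is summable and $\Phi$-invariant, so it equals $cx$ for some scalar $c$. Applying $\Gamma$ gives $\xi=c\,x\Gamma+\xi Y\Gamma$. Thus $\xi=c\xi_0$ and $\mu=cx_0$.

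Both $\la$ and $\|x\|_1$ are at most $C$. So $\hat x=x_0/(x_0\mathbf t)$ is the only Pad\'e solution, and $\|\hat x-x\|_1\le CN\eps\la$. The kernels $\hat A_r-A_r$ and $(\hat A_r-A_r)/(K-I)=E_r\int_0^1e^{t(K-I)}dt$ have $\ell^1$ norm at most $C\eps$. The result follows from \eqref{laws} and \eqref{flow}.
\end{proof}

For the next two subsections, define
\[
F(t)=t-dX(t),\qquad H(v)=\inf\{t\ge0:F(t)\ge v\},\quad v>0 .
\]
The process $F$ has no upward jumps. For a suitable function $\phi$ of the phase, $X(t)-\la t+\phi(J(t))$ is a martingale. Stop it at $t\wedge H(v)$, and use $t\wedge H(v)\le v+dX(t\wedge H(v))$. This shows that $H(v)$ is finite and that
\begin{equation}\label{wald}
(1-\rho)\,\E_iX(H(v))\le\la v+2\max|\phi| .
\end{equation}

\subsection{When the arrival process is fixed}
\begin{theorem}\label{fixed}
Fix $a,b,T_a,\dots,T_b$ and a BMAP in $\mathcal B$. For all sufficiently large $N$ there is exactly one Pad\'e solution, and $\err_{k,\ell}=O(N\eps_{k,\ell})$.
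\end{theorem}

\begin{proof}
In this proof the constants may depend on the BMAP. The weight $w(n,i)=N+n^+$ is admissible and satisfies (B), with a constant independent of $N$.

Start from $(n,i)$. Until the chain reaches the boundary, the server works on full batches without pause, so $F\le dn$. By \eqref{wald}, the mean number of steps needed is at most $C(1+n)$. The chain watched on the boundary is therefore a finite Markov chain whose excursions have finite mean length. It has a single closed class because $x$ is unique. Fix $y_0$ in that class, and let $Z(y,\cdot)$ be the expected numbers of visits before the first visit to $y_0$. Then
\[
Z(I-\Phi)=I-\bec\delta_{y_0},\qquad \|Z(y,\cdot)\|_1\le C(1+n),\qquad \|Z(y,\cdot)\Pi_\partial\|_1\le C .
\]
So $Y=(U-I)Z$ satisfies (A), and Lemma \ref{pert} applies.
\end{proof}

\subsection{When $a=1$ or $a=b$}
In this subsection we assume
\begin{equation}\label{eco}
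T_r/r\ge T_b/b,\qquad a\le r\le b .
\end{equation}
The condition is empty if $a=b$. It holds whenever $T_r=\alpha+\beta r$ with $\alpha,\beta\ge0$, and in particular when the service time does not depend on the batch size.

Put $\Delta=\max(1,\tau)$ and $n^\flat=(n-b)^+$. Define
\[
h_v(n,i)=n^\flat+\E_iX\big(H(v+dn^\flat)\big),\qquad w^\circ=\sum_{c=1}^\infty c^{-3}h_{cN},\qquad w=1+w^\circ .
\]
Thus $h_v$ is the mean number served in a busy period of an ordinary BMAP$/D/1$ queue with service time $d$, started with $n^\flat$ customers and an extra amount $v$ of work. It is nondecreasing in $v$ and $n$, and does not depend on $n$ for $n\le b$. The sum is finite by \eqref{wald}. Shifting the index $c$ by $\lceil s/N\rceil$ gives
\begin{equation}\label{shift}
\sum_{c\ge1}c^{-3}h_{cN+s}\le(2+s/N)^3w^\circ,\qquad s\ge0 .
\end{equation}

\begin{lemma}\label{tick}
For $v,s>0$ and $j\ge1$ we have $\Pr(\sigma_j\le s)\,K^jh_v\le h_{v+s}$. Consequently $K^jw^\circ\le16(1+j/N)^3w^\circ$, and $w$ is admissible with constant $16$.
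\end{lemma}

\begin{proof}
Let $g=X(\sigma_j)$ and suppose that $\sigma_j\le s$. Then $F\le s$ up to time $\sigma_j$, and $F(\sigma_j)\le s-dg$. Before $F$ can reach $v+s+dn^\flat$, it must rise above $F(\sigma_j)$ by at least $v+d(n^\flat+g)$. Since $n^\flat+g\ge(n+g)^\flat$, the Markov property gives
\[
h_{v+s}(n,i)\ge\E_i\big[h_v(n+g,J(\sigma_j));\ \sigma_j\le s\big].
\]
The pair $(g,J(\sigma_j))$ is independent of $\sigma_j$, which proves the first assertion. For the second, take $s=2j$, so that $\Pr(\sigma_j\le s)\ge1/2$, and use \eqref{shift}.
\end{proof}

Let $V(t)$ be the remaining service time plus $d$ times the queue length. Then
\begin{equation}\label{V}
V(t)-V(s)=-(F(t)-F(s))+L(t)-L(s),
\end{equation}
where $L$ grows at rate one while the server is idle, and jumps by $T_r-rd$ when a batch of size $r$ starts. By \eqref{eco}, $L$ is nondecreasing. It increases only during idle time or at the start of a partial batch, and in both cases $V\le\Delta$.

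\begin{lemma}\label{idle}
Under \eqref{eco}, property {\rm(B)} holds with a constant independent of the BMAP.
\end{lemma}

\begin{proof}
Let $u_i=\sum_{n<a}x(n,i)$, the probability that the server is idle and the phase is $i$. We first show that
\begin{equation}\label{transport}
\sum_iu_ih_v(0,i)\le\la(v+\Delta).
\end{equation}
In the stationary queue, say that a time $s$ \emph{covers} $t>s$ if the server is idle at $s$ and $F-F(s)<v$ throughout $[s,t]$. The left side of \eqref{transport} is the mean number of customers whose arrival times are covered by time $0$. If $s<s'$ both cover $t$, then by \eqref{V} the idle time in $[s,s']$ is at most $L(s')-L(s)\le\Delta+v$. So the times covering a given $t$ have Lebesgue measure at most $v+\Delta$. By stationarity and Fubini's theorem, we may count the pairs (covering time, customer) per unit time through either coordinate. This gives \eqref{transport}.

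A partial batch of size $r$ is served without a tick with probability $e^{-T_r}$. Hence $x(r,i)\le e^\tau x(0,i)$ for $a\le r<b$, and \eqref{transport} yields
\[
x\Pi_\partial w^\circ\le C\la\sum_{c\ge1}c^{-3}(cN+\Delta)\le CN\la .
\]
By Lemma \ref{tick}, $\Phi w^\circ\le Cw^\circ$. This bounds the contribution of $w^\circ$ to the left side of (B). The contribution of the constant $1$ is at most $3\la$, by \eqref{flow} and the identity $x\Pi_\partial(I-\Phi)=-x\Pi_b(I-\Phi)$.
\end{proof}

\begin{lemma}\label{couple}
If \eqref{eco} holds and $a\in\{1,b\}$, then property {\rm(A)} holds with a constant independent of the BMAP.
\end{lemma}

\begin{proof}
Run two copies of the queue from $y=(n,i)$ with the same ticks and arrivals. The first has a decision epoch at time $0$. In the second the server is blocked until time $1$, so the state at its first decision epoch has law $U(y,\cdot)$. We count the blocking as remaining service time, and write $V,V'$ for the two processes in \eqref{V}.

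\emph{Step 1: the copies meet.} The difference $V-V'$ can increase only when $L$ does, and then $V\le\Delta$. The same holds with the copies exchanged. Hence $|V-V'|\le\Delta$ at all times.

Call a decision epoch of either copy a \emph{boundary epoch} if the state of that copy is in the boundary. Just after a boundary epoch we have $V,V'\le2\Delta$, and this remains true until the next tick. Suppose that no tick occurs for a time $3\Delta$. Each copy finishes its current service and its full batches within time $2\Delta$, and then serves at most one partial batch. So both become idle. \emph{Their queue lengths are then equal.} For $a=1$ both are zero. For $a=b$ both are the remainder modulo $b$ of the total number of customers so far. This is the only place where $a\in\{1,b\}$ is used.

Let $t_1$ be the first boundary epoch, $s_j$ the first tick strictly after $t_j$, and $t_{j+1}$ the first boundary epoch at or after $s_j$. Let $G$ be the first $j$ with $s_j-t_j>3\Delta$. Then $\E G=e^{3\Delta}$, and $s_G$ is a decision epoch of both copies, with the same state.

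\emph{Step 2: a contraction from $t_j$ to $t_{j+1}$.} Put $X_1=n^\flat+X(t_1)$ and $X_{j+1}=X(t_{j+1})-X(t_j)$, and let $\mathcal F_t$ be the history up to time $t$. Suppose that $g$ customers arrive at $s_j$. On $[s_j,t_{j+1})$ the process $L$ is constant and $V\ge0$. By \eqref{V}, $F-F(s_j)\le2\Delta+dg$ on $[s_j,t_{j+1}]$. So $F-F(s_j)$ reaches $v+2\Delta+dg$ only after $t_{j+1}$, and no sooner than $F-F(t_{j+1})$ reaches $v$. The strong Markov property gives
\[
\E\big[X_{j+1}+h_v(b,J(t_{j+1}))\,\big|\,\mathcal F_{s_j}\big]\le h_{v+2\Delta}(b+g,J(s_j)).
\]
Given $\mathcal F_{t_j}$, the time $s_j-t_j$ is exponential and independent of $(g,J(s_j))$. Using Lemma \ref{tick} for one tick and $s=6\Delta$, we obtain
\begin{align*}
\E\big[X_{j+1}+h_v(b,J(t_{j+1}));\ s_j-t_j\le3\Delta\,\big|\,\mathcal F_{t_j}\big]
&\le(1-e^{-3\Delta})\,(Kh_{v+2\Delta})(b,J(t_j))\\
&\le\gamma\,h_{v+8\Delta}(b,J(t_j)),
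\end{align*}
where $\gamma=(1-e^{-3\Delta})/(1-e^{-6\Delta})<1$. The first copy starts with $V=dn\le dn^\flat+\Delta$, so the same reasoning gives $\E[X_1+h_v(b,J(t_1))]\le h_{v+2\Delta}(y)$. By induction,
\[
\E\big[X_j+h_v(b,J(t_j));\ G\ge j\big]\le\gamma^{j-1}h_{v+8\Delta j}(y).
\]
Take $v=cN$, multiply by $c^{-3}$, and sum over $c$ and $j$. By \eqref{shift},
\begin{equation}\label{total}
\E\Big[n^\flat+X(t_G)+\sum_{j\le G}w^\circ(b,J(t_j))\Big]\le w^\circ(y)\sum_{j\ge1}\gamma^{j-1}(2+8\Delta j)^3=Cw^\circ(y).
\end{equation}

\emph{Step 3: the kernel $Y$.} For each copy, take the expected numbers of visits to the states at its decision epochs before $s_G$. Let $Y(y,\cdot)$ be this vector for the second copy minus the vector for the first. Each copy starts at most $(n+X(t_G))/b$ full batches before $s_G$. Its boundary epochs before $s_G$ lie in the intervals $[t_j,s_j)$, $j\le G$. It has at most two in each interval, and their phase is $J(t_j)$. So \eqref{total} and $\E G=e^{3\Delta}$ give the bound in (A).

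Since $s_G$ is a stopping time, multiplying either vector of visits by $I-\Phi$ gives the initial law of that copy minus the law of its state at $s_G$. The latter laws agree, so $Y(I-\Phi)=U-I$.
\end{proof}

Lemmas \ref{pert}--\ref{couple} prove the uniform bound.

\begin{theorem}\label{uniform}
Let $a=b$, or let $a=1$ and assume \eqref{eco}. There are constants $N_0$ and $C$, depending only on $b$ and $T_a,\dots,T_b$ (in the time unit with $\nu=1$), with the following property. For $N\ge N_0$ and every BMAP in $\mathcal B$ there is exactly one Pad\'e solution, and
\[
\err_{k,\ell}\le CN\eps_{k,\ell}.
\]
\end{theorem}

\section{Worst-case arrival processes}\label{secworst}
\subsection{Isolated bursts}
A \emph{burst} is a finite word of nonnegative integers, not all zero. Its letters are the numbers of customers arriving at consecutive ticks. Fix a probability distribution on finitely many bursts, and construct a BMAP with a rest phase $0$. At a tick in phase $0$, nothing happens with probability $1-\theta$. With probability $\theta$ a burst is drawn and its first letter arrives. The other phases record the position within the burst, and its last letter returns the phase to $0$. Since $\la=O(\theta)$, the model is stable for small $\theta$.

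Suppose that a single burst meets an idle server with $c<a$ customers waiting, and that nobody arrives afterwards. Let $M(c,c')$ be the probability that $c'$ customers are finally left waiting. Define $\hat M$ in the same way, but give a service of size $r$ containing $j$ ticks the signed weight $[s^j]R(T_r(s-1))$. Both $a\times a$ matrices have row sums one.

\begin{lemma}\label{burst}
Let $(k,\ell)$ be regular. Suppose that $1$ is an algebraically simple eigenvalue of $M$ and of $\hat M$, with left eigenvectors $v$ and $\hat v$ of sum one. For small $\theta>0$ the BMAP belongs to $\mathcal B$ and there is a Pad\'e solution with the following properties. As $\theta\to0$, the true and approximate queue-length distributions at arbitrary epoch converge in $\ell^1$ to $v$ and $\hat v$. Moreover $\theta^{-1}x\Pi_r$ and $\theta^{-1}\hat x\Pi_r$, $a\le r\le b$, converge to the weights of the service starts caused by a single burst, begun from $v$ and $\hat v$ respectively.
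\end{lemma}

\begin{proof}
Use the weight $\kappa^n$ with $\kappa>\max(1,|R(-T_b)|)$. If no burst has more than $g$ customers, the norm of $K^j$ is at most $\kappa^g(1+\theta\kappa^g)^j$. The coefficients of $\hat A_r$ decay geometrically. Hence $\hat\Phi$ is bounded for small $\theta$ and continuous in norm at $\theta=0$.

Let $\Pi$ be restriction to the states $(c,0)$ with $0\le c<a$, and put $W=(I-\Pi)\hat\Phi(I-\Pi)$. At $\theta=0$, $W$ is block triangular in the phase. A step within a diagonal block removes a batch, with weight $R(-T_r)$ in a burst phase and weight $1$ in phase $0$. In a sequence of such steps only the last batch can be partial. So the spectral radius of $W$ is at most $\max(1,|R(-T_b)|)\kappa^{-b}<1$. It stays below one for small $\theta$.

Write $\Pi\hat\Phi=(1-\theta)\Pi+\theta B$, where $B$ describes the first tick of a burst, and put
\[
B'=B(I-\Pi)(I-W)^{-1},\qquad \hat M_\theta=B\Pi+B'\hat\Phi\Pi .
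\]
The matrix $\hat M_\theta$ has row sums one and tends to $\hat M$. By simplicity, it has a left fixed vector $\hat v_\theta\to\hat v$. Direct multiplication shows that $\hat v_\theta+\theta\hat v_\theta B'$ is fixed by $\hat\Phi$. After normalization this is a Pad\'e solution with the stated limits.

The same argument applies to $\Phi$. It also shows that the true chain reaches the states $(c,0)$, $c<a$, from every state, and has a single closed class among them. So its stationary distribution is unique.
\end{proof}

\subsection{When $a=1$ or $a=b$}
The bound of Theorem \ref{uniform} can be improved at most by a factor of order $N$. Below, $g^j$ denotes the letter $g$ repeated $j$ times.

\begin{theorem}\label{lower}
If $a\in\{1,b\}$, then $\sup_{\mathcal B}\err_{k,\ell}\ge e^{-4\tau}\eps_{k,\ell}$ for every pair $(k,\ell)$.
\end{theorem}

\begin{proof}
We may assume that the pair is regular. Choose $r$ with $T_r=\tau$. Use the single burst $(r,0^j)$ if $a=1$, and $(1,0^j)$ if $a=b$. Then $M=\hat M$ is the cyclic permutation of $\{0,\dots,a-1\}$, so Lemma \ref{burst} applies. In the limit $\theta\to0$ every service has size $r$ and begins at the first tick of a burst. If it contains $i<j$ ticks, the phase at its end identifies $i$. Letting $j\to\infty$, we obtain
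\[
\sup_{\mathcal B}\err_{k,\ell}\ge\sum_{i\ge0}\Big|[s^i]\big(R(\tau(s-1))-e^{\tau(s-1)}\big)\Big|\ge|R(-2\tau)-e^{-2\tau}| .
\]
By \eqref{Q}, $0<Q(-2\tau)\le e^{2\tau}$. By \eqref{rem}, the last expression is therefore at least $e^{-4\tau}\eps$.
\end{proof}

\subsection{When $1<a<b$}
Here two idle copies of the queue may hold different numbers of customers. That difference can persist until some service contains unusually many ticks. The approximant gets the weight of such an event badly wrong in relative terms, and the stationary distribution can be made to depend on it.

\begin{theorem}\label{failure}
Let $1<a<b$, let $T_a,\dots,T_b>0$ be arbitrary, and let $(k,\ell)$ be regular with $\ell\ge1$. For every $\delta>0$ there is a BMAP in $\mathcal B$, with groups of size at most $a$, such that at an arbitrary epoch
\begin{itemize}
\item the true queue length equals $1$ with probability greater than $1-\delta$;
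\item some Pad\'e solution gives a queue-length distribution within $\delta$ in $\ell^1$ of the point mass at $0$.
\end{itemize}
Hence $\sup_{\mathcal B}\err_{k,\ell}\ge2$ for every pair with $\ell\ge1$.
\end{theorem}

\begin{proof}
Let $\beta_n$ and $\hat\beta_n$ be the sums of the coefficients of index at least $n$ in $e^{T_a(s-1)}$ and $R(T_a(s-1))$. Then $0<\beta_n\le T_a^n/n!$ and $\hat\beta_n\to0$. The function
\[
\sum_{n\ge0}\hat\beta_{n+1}s^n=\frac{R(T_a(s-1))-1}{s-1}
\]
has a pole, since $\ell\ge1$. So for some $\omega\in(0,1)$ we have $|\hat\beta_n|\ge\omega^n$ infinitely often. Replace each such $n$ by an index $i\ge n$ which maximizes $|\hat\beta_i|$. This gives a sequence $n\to\infty$ along which
\begin{equation}\label{tails}
|\hat\beta_n|=\max_{i\ge n}|\hat\beta_i|,\qquad \beta_n/|\hat\beta_n|\to0 .
\end{equation}

\emph{First burst.} Take $(1^a,0^{n-a-1},1^a)$, with matrices $M_1$ and $\hat M_1$. If $c$ customers are waiting, a batch of size $a$ starts at tick $a-c$, and $a+c$ customers are still to come. Suppose that this service contains $i$ ticks. Exactly one further batch is served. Its size is $a+j$, where
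\[
j=\min\{(i-n+1)^+,\,c,\,b-a\},
\]
and $c-j$ customers are left. For $c\ge1$, the event $j\ge1$ has probability $\beta_n$ and Pad\'e weight $\hat\beta_n$. Thus
\[
M_1=I+O(\beta_n),\qquad \hat M_1=I+\hat\beta_n\Omega_n .
\]
The matrix $\Omega_n$ is lower triangular with zero row sums. Its row $0$ vanishes and its other diagonal entries equal $-1$. By \eqref{tails}, its entries are at most $2$ in modulus. Along a subsequence $\Omega_n\to\Omega$, where $0$ is a simple eigenvalue of $\Omega$ with left eigenvector $(1,0,\dots,0)$.

\emph{Second burst.} Repeat the block $(a,0^{j'})$ $a-1$ times and append the letter $1$. Call the matrices $M_2$ and $\hat M_2$. If each run of zeros lasts longer than $\tau$, each block changes the number waiting from $c$ to $(c+a-b)^+\le(c-1)^+$. The burst then leaves exactly one customer. Fix $j'$ so large that $M_2(c,1)>1-\delta/2$ for all $c$, where we may assume $\delta<1$. Neither $M_2$ nor $\hat M_2$ depends on $n$.

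\emph{Mixture.} Draw the second burst with probability $\eta=(\beta_n|\hat\beta_n|)^{1/2}$, and the first otherwise. By \eqref{tails}, $\beta_n/\eta\to0$ and $\eta/|\hat\beta_n|\to0$. The stochastic matrix $M=(1-\eta)M_1+\eta M_2$ has a positive column, so its eigenvalue $1$ is simple. Its fixed vector satisfies $v=vM_2+O(\beta_n/\eta)$. Hence $v(1)>1-\delta$ for large $n$. On the other hand,
\[
\frac{\hat M-I}{(1-\eta)\hat\beta_n}=\Omega_n+O(\eta/|\hat\beta_n|)\longrightarrow\Omega .
\]
So for large $n$ the eigenvalue $1$ of $\hat M$ is simple, and $\hat v\to(1,0,\dots,0)$. Fix a large $n$ and apply Lemma \ref{burst} with $\theta$ small. The last assertion follows, since the error is infinite by definition if the Pad\'e solution is not unique.
\end{proof}

Theorems \ref{uniform} and \ref{failure} together answer the question of the introduction.

\begin{corollary}
Assume \eqref{eco}. Then $\sup_{\mathcal B}\err_{k,\ell}\to0$ as $k+\ell\to\infty$, $\ell\ge1$, if and only if $a=1$ or $a=b$.
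\end{corollary}

\section{Numerical examples}
The first example shows the mechanism of Theorem \ref{failure} with single arrivals and eight phases. Take $(a,b)=(2,3)$, $T_2=T_3=1$, and Pad\'e$(1,2)$, for which
\[
R(\zeta)=\frac{6+2\zeta}{6-4\zeta+\zeta^2},\qquad \sum_{n\ge0}\hat\beta_{n+1}s^n=\frac{7-s}{11-6s+s^2}.
\]
The root count is correct by Theorem \ref{roots}. However, $\hat\beta_7=-3683/11^7\approx-1.890\times10^{-4}$, while $\beta_7\approx8.324\times10^{-5}$. Draw the burst $(1)$ with probability $\eta$ and the burst $(1,1,0,0,0,0,1,1)$ otherwise. By Lemma \ref{burst}, as $\theta\to0$ the probability of one waiting customer tends to
\[
\frac{\eta}{2\eta+(1-\eta)\beta_7}.
\]
Its Pad\'e counterpart is obtained by putting $\hat\beta_7$ in place of $\beta_7$. Table \ref{t1} compares them. The Pad\'e value is unbounded near $\eta=9.45\times10^{-5}$.

\begin{table}[h]
\centering
\caption{Limiting probability of one waiting customer for $(a,b)=(2,3)$}\label{t1}
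\begin{tabular}{|c|cccc|}\hline
$\eta$&$10^{-2}$&$10^{-3}$&$10^{-4}$&$10^{-5}$\\\hline
True&0.498&0.480&0.353&0.097\\
Pad\'e$(1,2)$&0.505&0.552&9.07&$-0.059$\\\hline
\end{tabular}
\end{table}

The deterministic example of \cite{PG} has $(a,b)=(4,7)$ and $\tau=6.9375$. Table \ref{t2} shows the decay of $\eps_{k,\ell}$ for this $\tau$. The entries indicate the rate in Theorem \ref{fixed}. They are not error bounds, since the constant in that theorem has not been evaluated.

\begin{table}[h]
\centering
\caption{The quantity $\eps_{k,\ell}$ of \eqref{eps} for $\tau=6.9375$}\label{t2}
\begin{tabular}{|c|cccc|}\hline
$(k,\ell)$&$(9,10)$&$(11,12)$&$(14,15)$&$(19,20)$\\\hline
$\eps_{k,\ell}$&$3.1\times10^{-1}$&$3.1\times10^{-3}$&$9.0\times10^{-7}$&$8.7\times10^{-14}$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have examined the Pad\'e step in the analysis of the BMAP$/D^{(a,b)}_n/1$ queue. For bounded groups it preserves the root count in all stable models exactly for the $A$-stable degrees, and it converges for every stable model with a unique stationary distribution. When $a=b$, or when $a=1$ and \eqref{eco} holds, the service mechanism and a bound on the transition rates determine degrees that give a prescribed accuracy for every BMAP in $\mathcal B$. When $1<a<b$, the degrees must depend on the arrival process.

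Three points remain open. We do not know whether \eqref{eco} can be dropped for $a=1$, or whether the factor $N$ in Theorem \ref{uniform} is needed. Our constants also grow exponentially with $\tau$, and sharper ones would be required for a practical stopping rule.

\begin{thebibliography}{99}
\bibitem{Luc} D.M. Lucantoni. New results on the single server queue with a batch Markovian arrival process. \emph{Stochastic Models} 7 (1991), 1--46.
\bibitem{AA} N. Akar and E. Ar{\i}kan. A numerically efficient method for the MAP/D/1/K queue via rational approximations. \emph{Queueing Systems} 22 (1996), 97--120.
\bibitem{TS} H. Tijms and K. Staats. Negative probabilities at work in the M/D/1 queue. \emph{Probability in the Engineering and Informational Sciences} 21 (2007), 67--76.
\bibitem{PG} S. Pradhan and U.C. Gupta. Stationary queue and server content distribution of a batch-size-dependent service queue with batch Markovian arrival process: $BMAP/G^{(a,b)}_n/1$. arXiv:2001.03308 (2020).
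\bibitem{GHT} H.R. Gail, S.L. Hantler and B.A. Taylor. Spectral analysis of M/G/1 and G/M/1 type Markov chains. \emph{Advances in Applied Probability} 28 (1996), 114--165.
\bibitem{BT} P. Brenner and V. Thom\'ee. On rational approximations of semigroups. \emph{SIAM Journal on Numerical Analysis} 16 (1979), 683--694.
\bibitem{GT} A. Gomilko and Yu. Tomilov. Rational approximation of operator semigroups via the $\mathcal B$-calculus. arXiv:2403.14411 (2024).
\bibitem{ABH} K. Abbas, J. Berkhout and B. Heidergott. A critical account of perturbation analysis of Markov chains. arXiv:1609.04138 (2016).
\bibitem{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. arXiv:1503.04123 (2015).
\bibitem{Mas} H. Masuyama. Error bounds for last-column-block-augmented truncations of block-structured Markov chains. arXiv:1601.03489 (2016).
\bibitem{Ehle} B.L. Ehle. $A$-stable methods and Pad\'e approximations to the exponential. \emph{SIAM Journal on Mathematical Analysis} 4 (1973), 671--680.
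\bibitem{WHN} G. Wanner, E. Hairer and S.P. N{\o}rsett. Order stars and stability theorems. \emph{BIT} 18 (1978), 475--489.
\bibitem{Bar} A.D. Barbour. Stein's method and Poisson process convergence. \emph{Journal of Applied Probability} 25A (1988), 175--184.
\bibitem{Bra} A. Braverman. The prelimit generator comparison approach of Stein's method. arXiv:2102.12027 (2021).
\bibitem{BG} G.A. Baker and P. Graves-Morris. \emph{Pad\'e Approximants}, second edition. Cambridge University Press, 1996.
\end{thebibliography}

\end{document}
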